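# Selection Is Enough: Blind Mutation Games Every Program Class Within a Logarithm of the Best Attacker

Claude

*Autonomous unpublished manuscript*

## Abstract

How far a search can inflate its score on a reused benchmark depends on which programs it may submit. Gallego (2026) showed that an attacker can game a class that is *rich* in instance fingerprints, and observed that LLM search loops game benchmarks with no attacker present. We determine the achievable inflation for every program class, and prove that the attacker is dispensable. A *lineage* is a tree of program mixtures in which each parent is an average of its children and each child lies far from the affine hull of its ancestors. For large evaluation pools, lineages determine the inflation of the best $T$-query attacker up to a factor $O(\log T)$, whatever the size of the class. Within the same factor, that inflation is reached by unbiased random mutation under strict $(1{+}1)$ promotion, with only accept/reject feedback. The logarithm disappears for classes that can be gamed at the worst-case rate. Richness is not necessary: on one class, $T$ rounds of blind mutation achieve what a richness-based attack needs exponentially many queries to match.

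## 1 Introduction

A search loop that keeps whichever program scores higher on a fixed pool also keeps that program's luck. With $N$ instances and $T$ bits of feedback, the accumulated luck is at most of order $\sqrt{T/N}$, and a suitable attack attains this order (Dwork et al., 2015; Blum & Hardt, 2015). That worst case allows arbitrary programs and a hostile proposer. A benchmark designer faces a particular class of programs, and usually a proposer with no hostile plan. Which classes can be gamed, and does the proposer's innocence help?

Gallego (2026) raises both questions in a study of LLM-driven kernel search. His experiments find gaming under selection alone, while his lower bound uses a deliberate attacker. That bound assumes *richness*: programs can sort instances into $m$ equally likely cells and shift their payoff by $\pm\sigma$ separately on each cell. He gives a converse for programs that name individual instances, and notes that range and statistic predicates escape it.

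We show that **one geometric quantity answers both questions, for every class**. It measures how long a line of descent can keep producing unbiased variation in directions it has not yet explored.

The paper has four contributions. **(i) A characterization** of the best attacker's inflation, for every class and instance law, up to $O(\log T)$ (Theorem 1). **(ii) Removal of the attacker**: a blind proposer in the strict $(1{+}1)$ loop comes within the same factor (Theorem 2). **(iii) A taxonomy of classes**, which shows that neither richness nor the usual capacity measures decide gameability (Section 3.1). **(iv) A finite-pool version** whose error does not depend on the class (Section 3.2). All proofs are in Appendix B.

## 2 Setting: one pool, two proposers

**Programs and scores.** Instances $\xi$ follow a law $P_0$ on a finite set $\Xi$. We identify a program with its payoff $c:\Xi\to[0,1]$. Its true score is $J(c)=\mathbb E\,c(\xi)$. Its measured score $\widehat J_D(c)$ is its average payoff on a pool $D$ of $N$ independent instances.

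Fix a finite class of programs and let $K$ be its convex hull. A point of $K$ is a mixture, which divides each workload among several programs and earns their average payoff. Throughout, $C$ denotes an absolute constant. No bound depends on the number of programs or on $|\Xi|$.

Let $H$ be the space of functions on $\Xi$ modulo almost surely constant ones, with covariance as inner product and norm $|\cdot|$. Write $\Delta$ for the diameter of $K$. As $N\to\infty$, the error $\sqrt N(\widehat J_D-J)$ converges in law to $g(\cdot)=\langle g,\cdot\rangle$, where $g$ is a standard Gaussian vector in $H$. We work in this limit until Section 3.2. The *inflation* of an output $\widehat c$ is $\mathbb E\,g(\widehat c)$, in units of $N^{-1/2}$.

**Attackers.** An attacker knows $P_0$ and $K$ and has unlimited computation. It adaptively chooses $T$ vectors $q_k\in H$, which need not come from the class, and sees each $g(q_k)$ exactly. It then outputs $\widehat c\in K$. Let $V_T=V_T(K)$ be the supremum of its inflation.

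**Plateaus.** Let $c_0,c_1$ minimize and maximize $J$ on $K$, and let $K_0\subseteq K$ be the level set of $J$ halfway between them. Every $c\in K$ has a partner $c'\in[c_0,c_1]$ with $(c+c')/2\in K_0$. Since $\mathbb E\max_{[c_0,c_1]}(-g)\le1$,
$$V_T(K_0)\le V_T(K)\le 2V_T(K_0)+1 .$$
When discussing selection we therefore take $K$ to be a polytope on which $J$ is constant. Comparing measured scores then means comparing values of $g$, and every gain is spurious.

**Blind proposers.** The strict $(1{+}1)$ loop replaces its incumbent exactly when the candidate scores higher. An *$(n,\delta)$-blind proposer* has a seed in $K$ and runs for $n$ rounds. In each round it draws a candidate from a finitely supported law on $K$ that depends only on the earlier candidates and their verdicts. After *every* possible history of verdicts, two conditions must hold:

- **Unbiased.** The mean of the law is the incumbent.
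- **Fresh.** Each candidate in its support is at distance at least $\delta$ from the affine hull of the seed and all earlier candidates.

Unbiasedness alone would let a proposer learn the pool through tiny probes and then exploit it in one jump. Our bound will credit a proposer only for the fresh part of each mutation, about which it knows nothing.

**Lineages.** An *$(n,\delta)$-lineage* is a finite rooted tree with all leaves at depth $n$ and labels $x_v\in K$, such that:

1. each internal label is a convex combination of its children's labels;
2. each non-root label is at distance at least $\delta$ from the affine hull of its ancestors' labels.

The *lineage width* $\delta_n$ is the supremum of the $\delta$ for which such a tree exists. It depends only on the Euclidean shape of $K$.

> **Worked example (richness is a lineage).** Under richness with $m$ cells, $m$ even, let $h_k$ be $+\sigma$ on cell $2k-1$, $-\sigma$ on cell $2k$, and zero elsewhere. These vectors are orthogonal and have norm $\sigma\sqrt{2/m}$. Adding $\pm h_k$ in generation $k$ gives a lineage with $n\delta=\sigma\sqrt{m/2}$, which is Gallego's rate. In a general lineage, the available mutations may depend on the ancestry.

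## 3 Results

**Theorem 1 (Lineages characterize gaming).** *For every polytope $K\subset H$ and every $T\ge1$,*
$$\frac1{80}\max_{n\le T}n\delta_n\;\le\;V_T\;\le\;1600\sum_{n\le T}\delta_n\;\le\;1600\ln(eT)\max_{n\le T}n\delta_n .$$

The lower bound comes from a memoryless process: draw two random children of the current node and keep the better one. Every finite centered Gaussian process can be written as $g(\cdot)$ on a finite set. Theorem 1 is thus a counterpart of the Sudakov and Dudley bounds for an optimizer limited to $T$ linear measurements.

**Theorem 2 (No attacker is needed).** *Fix $K$ and $T$.*

*(a) In the strict $(1{+}1)$ loop, every $(n,\delta)$-blind proposer has inflation at least $n\delta/\sqrt{2\pi}$.*

*(b) There is an $(n,\delta)$-blind proposer with $n\le T$ and $n\delta\ge V_T/(1600\ln(eT))$.*

*(c) If $V_T\ge\kappa\Delta\sqrt T$, there is one with $n\le T$ and $n\delta\ge\kappa^3\Delta\sqrt T/C$.*

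Since $V_T\le\Delta\sqrt T$ always, part (c) covers the classes that can be gamed at the worst-case rate.

### 3.1 A taxonomy of program classes

In Table 1, a program with $L$ predicates is a constant plus at most $L$ terms $a\varphi(\xi)$ with $|a|\le\sigma$. The predicates $\varphi$ may be chosen after seeing feedback.

| Class | Inflation $V_T$ |
|---|---|
| $L$ identity predicates, all atoms of mass at most $\mu_{\max}$ | $\le C\sigma L\sqrt{\mu_{\max}}\,\ln(eT)$ |
| $L$ parity predicates on any number of uniform bits | $\le C\sigma L\ln(eT)$ |
| One signed majority of $T$ uniform bits, $T$ odd | $\ge\sigma\sqrt{T/\pi}$ |
| The tree class of depth $T$ | $\ge\sqrt T/560$ |

*Table 1: Four classes. The bounds are proved in Appendix B.5.*

**Naming stays weak.** The first row complements Gallego's starvation bound, which is $2\sigma L\sqrt{\mu_{\max}}$ in our units. His proof holds the named set fixed. When names follow feedback, some growth in $T$ is unavoidable: naming the best of $T$ equally likely instances gives $(1+o(1))\sigma\sqrt{2\mu_{\max}\ln T}$.

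**Capacity does not decide.** On $T$ bits there are about $2^T$ single-parity programs and $2^T$ single-majority programs. Unlimited search inflates both classes by order $\sigma\sqrt T$. With $T$ queries, majorities still reach that order, while parities reach only $O(\sigma\log T)$.

**Richness is not necessary.** On the tree class, any attacker that fixes its $m$ queries in advance gains at most $C\sqrt{\ln(eTm)}$. The richness attack has this form. It would need $e^{\Omega(T)}$ queries to match $T$ rounds of blind mutation.

### 3.2 From the limit to a finite pool

Suppose the harness answers a query $q:\Xi\to[0,1]$ with $\widehat J_D(q)+\tau z/\sqrt N$. Here $z$ is fresh standard Gaussian measurement noise and $0<\tau\le1$.

**Theorem 3 (Finite pools).** *Put $\varepsilon_N=C\,T^{5/4}\tau^{-3/2}N^{-1/4}\sqrt{\ln(eN/\tau)}$. Every $T$-query attacker satisfies*
$$\sqrt N\,\mathbb E[\widehat J_D(\widehat c)-J(\widehat c)]\le V_T+\varepsilon_N .$$
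*On a plateau, in a $(1{+}1)$ loop that measures both programs each round, every $(n,\delta)$-blind proposer with $n\le T$ satisfies*
$$\sqrt N\,\mathbb E[\widehat J_D(\widehat c)-J(\widehat c)]\ge n\delta/\sqrt{2\pi}-2\tau T-\varepsilon_N .$$

With $\tau=\varepsilon/T$, a pool of size polynomial in $T/\varepsilon$ makes all error terms $O(\varepsilon)$, uniformly over classes.

### 3.3 Why selection can follow an attacker

An attacker's running forecast of its own output is a martingale in $K$. If the attack succeeds, this martingale moves substantially in many directions on an average path. The difficulty is that selection does not take an average path. It can favor exponentially unlikely branches on which no variation remains.

We give each node a budget: the expected number of unexplored directions ahead of it. We then mix each outcome whose budget is above average with one whose budget is below average, so that all offspring inherit the same budget. The main step (Lemma B.6) shows that this mixing removes only one direction of variation. Each round then spends at most four units of budget, whatever selection decides.

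## 4 Related work

*Adaptive data analysis* supplies worst-case bounds for unrestricted queries (Dwork et al., 2015; Blum & Hardt, 2015; Steinke & Ullman, 2015; Russo & Zou, 2016). Gribelyuk et al. (2026) recently gave a nearly sample-optimal harness, and Nikolov & Tang (2026) one whose error adapts to a factorization norm of the queries. We keep the ordinary harness and ask what each class permits. *Restricted settings* are known to limit overfitting through model similarity, many labels, or constrained analysts (Mania et al., 2019; Feldman et al., 2019; Zrnic & Hardt, 2019). Gallego (2026) is the closest work on the class-dependent question, and Gniewkowski et al. (2026) exhibit overfitting by random edits on particular tasks. We know of no earlier two-sided bound covering all classes.

*Gaussian width* governs search over an entire family (Biau, 2026), but cannot separate parities from majorities. Budgeted Gaussian-process optimization has guarantees in terms of information gain or domain size (Srinivas et al., 2010; Wüthrich et al., 2021), and sharp thresholds for tree-indexed processes (Addario-Berry & Maillard, 2020). Our tree class is a bounded version of such a process. *Evolvability* contains a precedent for removing intelligence from a search: mutation and selection can simulate correlational statistical-query learners with polynomial overhead (Feldman, 2008). That simulation stores the learner's answers in the genome, whereas our bound counts only luck in unmeasured directions.

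*Banach space geometry* provides several of our tools. Lineages are relatives of the bushes used to study dentability, and the separation step in Lemma B.6 follows the slicing arguments of that theory (Lancien, 1995; Godefroy et al., 2001). The pairing in Lemma B.5 is the two-point decomposition familiar from Skorokhod embedding.

## 5 Conclusion and design guidance

Up to a logarithm, a class can be gamed exactly as far as it can sustain fresh, unbiased variation, and selection alone can collect that gain. Four rules follow for a large pool reused through the ordinary harness.

> **1. Expect at most a logarithm from hiding scores.** For every class, accept/reject verdicts give some proposer nearly all that exact scores would (Theorem 2).

> **2. Do not treat innocence as a certificate.** A proposer can come that close while every mutation has mean zero and enters an unmeasured direction.

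> **3. Count neutral exploration as a cost.** On a plateau, the fresh distances of unbiased proposals add up to a lower bound on expected inflation (Lemma B.1).

> **4. Judge a predicate language by its lineages.** Counting programs or searching for an explicit fingerprint can give the wrong answer (Section 3.1).

## References

- L. Addario-Berry, P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2020.
- G. Biau. The random analyst. arXiv:2611.21081, 2026.
- A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.
- D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. The reusable holdout. *Science*, 2015.
- V. Feldman. Evolvability from learning algorithms. *STOC*, 2008.
- V. Feldman, R. Frostig, M. Hardt. The advantages of multiple classes for reducing overfitting from test set reuse. *ICML*, 2019.
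- V. Gallego. Gaming without an attacker: benchmark fingerprinting in LLM-driven search under selection pressure. arXiv:2608.08722, 2026.
- M. Gniewkowski, T. Walkowiak, P. Walkowiak, M. Klonowski. Illusion of progress: how a single bit of feedback can overfit a fixed benchmark. arXiv:2612.18423, 2026.
- G. Godefroy, N. Kalton, G. Lancien. Szlenk indices and uniform homeomorphisms. *Trans. AMS*, 2001.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- G. Lancien. On uniformly convex and uniformly Kadec–Klee renormings. *Serdica Math. J.*, 1995.
- H. Mania, J. Miller, L. Schmidt, M. Hardt, B. Recht. Model similarity mitigates test set overuse. *NeurIPS*, 2019.
- A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
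- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- M. Wüthrich, B. Schölkopf, A. Krause. Regret bounds for Gaussian-process optimization in large domains. *NeurIPS*, 2021.
- T. Zrnic, M. Hardt. Natural analysts in adaptive data analysis. *ICML*, 2019.

## A Limitations and further work

The mutation law in Theorem 2(b) is designed from $K$ and $P_0$ before the pool is drawn. It uses mixtures and need not be efficiently computable, and we do not claim that a particular LLM implements it. Its final mixture can be replaced by a randomly drawn component with no loss in expectation.

The results concern sampling error in a large i.i.d. pool. They do not cover distribution shift or the three-configuration grids of Gallego's experiments. The constants, and the polynomial in Theorem 3, are not optimized. Some logarithmic gap in Theorem 1 is unavoidable (Appendix B.5). Whether the actual inflation of blind selection always comes within a constant factor of $V_T$ remains open.

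## B Lineages and inflation: complete proofs

### B.1 Lower bounds: selection collects fresh variation

**Lemma B.1 (The $(1{+}1)$ loop).** *Let $d_k$ be the candidate minus the incumbent in round $k$ of an unbiased proposer. Let $\eta_k$ be the distance from $d_k$ to $\operatorname{span}(d_1,\dots,d_{k-1})$. The inflation is at least $(2\pi)^{-1/2}\sum_k\mathbb E\,\eta_k$.*

*Proof.* Round $k$ raises the incumbent's value by $g(d_k)_+=\frac12g(d_k)+\frac12|g(d_k)|$. Given $g$ and the past, $d_k$ has mean zero, so $\mathbb E\,g(d_k)=0$.

Now condition on $d_1,\dots,d_k$ and on the exact values $g(d_j)$ for $j<k$. The component of $g$ orthogonal to the earlier $d_j$ is still standard Gaussian. Thus $g(d_k)$ is Gaussian with standard deviation $\eta_k$. Whatever its mean, its expected absolute value is at least $\eta_k\sqrt{2/\pi}$. Sum over $k$, noting that the seed has inflation zero. ∎

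Freshness says that $\eta_k\ge\delta$, so Theorem 2(a) follows.

**Lemma B.2 (Better of two).** *On an $(n,\delta)$-lineage, repeatedly draw two independent children with the weights of the convex combination, and move to the one with larger $g$. The inflation is at least $n\delta/80$.*

*Proof.* Fix $g$. At node $v$, let $X,X'$ be the changes in $g$ offered by the two draws. They have mean zero, so the expected gain is
$$\mathbb E\max(X,X')=\tfrac12\mathbb E|X-X'|\ge\tfrac12\mathbb E|X| .$$
Selection at most doubles the probability of any child. Hence the selected increment $d$ has $\mathbb E|g(d)|\le2\,\mathbb E|X|$. Summing along the selected path, the inflation is at least $\frac14\mathbb E\sum_k|g(d_k)|$.

On any fixed path, $g(d_k)$ given the earlier values has density at most $(\delta\sqrt{2\pi})^{-1}$. The $\ell_1$ ball of radius $a$ in $\mathbb R^n$ has volume $(2a)^n/n!$. Therefore
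$$\mathbb P\Big(\sum_k|g(d_k)|\le\frac{n\delta}{10}\Big)\le\Big(\frac{2e}{10\sqrt{2\pi}}\Big)^n\le4^{-n}.$$
For every $g$, selection multiplies the probability of a path by at most $2^n$. On the selected path, the sum therefore exceeds $n\delta/10$ with probability at least $1/2$. ∎

Each generation needs one query, the difference of the two children. This proves the lower bound in Theorem 1.

### B.2 From an attack to a martingale

A *martingale in $K$* is a finite rooted tree with transition probabilities and labels $m_v\in K$, in which each internal label is the mean of its children's labels. For a descendant $w$ of $v$, put $Q(v,w)=\sum dd^\top$, summed over the increments $d$ on the path from $v$ to $w$. Let $Q$ be this matrix for a random root-to-leaf path. Orthogonality of martingale increments gives $\mathbb E\operatorname{tr}Q\le\Delta^2$.

For a subspace $W$, let $\Pi_W$ be the projection onto $W^\perp$, and put $|x|_W=|\Pi_Wx|$. The *soft rank* of $Q$ at scale $\lambda>0$, modulo $W$, is
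$$\rho^\lambda_W(Q)=\inf_U\big\{\dim U+\lambda^{-2}\operatorname{tr}(\Pi_{W+U}Q)\big\},$$
where $U$ ranges over subspaces. We omit $W$ when it is zero. Adding subspaces gives
$$\rho_W^\lambda(Q+Q')\le\rho_W^\lambda(Q)+\rho_W^\lambda(Q'),\qquad\rho_W^\lambda(dd^\top)\le1,\tag{1}$$
$$\rho^\lambda_{W+\mathbb Ru}(Q)\le\rho^\lambda_W(Q)\le1+\rho^\lambda_{W+\mathbb Ru}(Q)\le1+\lambda^{-2}\operatorname{tr}(\Pi_{W+\mathbb Ru}Q).\tag{2}$$
Let $s_1\ge s_2\ge\cdots$ be the square roots of the eigenvalues of $Q$. If $k$ of them are at least $\lambda$, then $\operatorname{tr}(\Pi_UQ)\ge\lambda^2(k-\dim U)$ for every $U$. Hence
$$\#\{i:s_i\ge\lambda\}\le\rho^\lambda(Q).\tag{3}$$

**Lemma B.3 (Attacks need soft rank).** *With the supremum taken over martingales in $K$,*
$$V_T\le\sup\int_0^\infty\min\{T,\mathbb E\rho^\lambda(Q)\}\,d\lambda .$$

*Proof.* Fix the attacker's private randomness. Apply Gram–Schmidt to its queries, adding spare dimensions to $H$ if necessary. We may then assume that the queries $e_1,\dots,e_T$ are orthonormal. The answers $g_k=g(e_k)$ are independent standard Gaussians, and $e_k$ is a function of $g_1,\dots,g_{k-1}$. The posterior mean of $g$ is $\sum_kg_ke_k$, so the inflation equals
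$$\mathbb E\sum_{k\le T}g_k\langle e_k,\widehat c\rangle.\tag{4}$$

We make two approximations. First, approximate each $e_k$ and $\widehat c$ in $L^2$ by bounded continuous functions of the same arguments, projecting $\widehat c$ back onto $K$. This changes (4) arbitrarily little. The matrix $B=[e_1\cdots e_T]$ now satisfies $\|B\|_{\rm op}\le1+\omega$, where $\omega=(\|B\|_{\rm op}-1)_+$ has arbitrarily small $\mathbb E\omega^2$.

Second, replace $g_k$ by $\ell^{-1/2}\sum_{j\in I_k}\epsilon_j$. Here the $\epsilon_j$ are independent fair signs and $I_1,\dots,I_T$ are consecutive blocks of length $\ell$. By the central limit theorem and uniform integrability, (4) and $\mathbb E\omega^2$ change arbitrarily little when $\ell$ is large.

Now $m_j=\mathbb E[\widehat c\mid\epsilon_1,\dots,\epsilon_j]$ is a martingale in $K$. Its increments are $\epsilon_ja_j$, with $a_j$ determined before step $j$. For $j\in I_k$, the vector $e_k$ is also determined before step $j$, so $\mathbb E\,\epsilon_j\langle e_k,\widehat c\rangle=\mathbb E\langle e_k,a_j\rangle$.

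Let $A$ have columns $a_j$, so that $Q=AA^\top$. Let $O$ have the $T$ orthonormal columns $\ell^{-1/2}\mathbf 1_{I_k}$. Then (4) equals
$$\mathbb E\operatorname{tr}(B^\top AO)\le\mathbb E\Big[(1+\omega)\sum_{i\le T}s_i\Big]\le\mathbb E\sum_{i\le T}s_i+\Delta\sqrt{T\,\mathbb E\omega^2}.$$
Finally, $\sum_{i\le T}s_i=\int_0^\infty\min\{T,\#\{i:s_i\ge\lambda\}\}\,d\lambda$. Apply (3) and Jensen's inequality. ∎

### B.3 Steering: variation that survives every verdict

**Lemma B.4 (Burkholder, 1973).** *Let $M_0,\dots,M_p$ be a martingale in a Euclidean space, and put $S^2=|M_0|^2+\sum_k|M_k-M_{k-1}|^2$. Then $\mathbb P(S\ge\lambda)\le3\,\mathbb E|M_p|/\lambda$.*

*Proof.* Set $M_{-1}=0$ and $M_{p+1}=M_p$, and let $S_k^2$ be the partial sums of $S^2$. Let $\nu$ be the first $k$ with $|M_k|>\lambda$, or $p+1$ if there is none. Expanding the square gives
$$S_{\nu-1}^2+|M_{\nu-1}|^2=2\langle M_{\nu-1},M_\nu\rangle-2\sum_{k\le\nu}\langle M_{k-1},M_k-M_{k-1}\rangle .$$
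The last sum has mean zero, so $\mathbb ES_{\nu-1}^2\le2\lambda\,\mathbb E|M_p|$. Combine Markov's inequality with Doob's bound $\mathbb P(\nu\le p)\le\mathbb E|M_p|/\lambda$. ∎

**Lemma B.5 (Equalizing costs one direction).** *On a finite probability space, let $X$ be a mean-zero vector and $\psi$ a mean-zero real variable. There are a fixed vector $u$ and a finitely supported mean-zero random vector $Z$ such that every value of $(Z,0)$ is a convex combination of values of $(X,\psi)$, and*
$$\mathbb E|X-\psi u|_W\le2\,\mathbb E|Z|_W,\qquad\mathbb E|\psi u|_W\le2\,\mathbb E\big[|X|_W\mathbf 1_{\psi\ge0}\big].$$

*Proof.* If $\psi\equiv0$, take $Z=X$ and $u=0$. Otherwise put $a=\mathbb E\psi_+=\mathbb E\psi_->0$ and
$$u=\mathbb E[X\mathbf 1_{\psi\ge0}]/a=-\mathbb E[X\mathbf 1_{\psi<0}]/a .$$
The second inequality follows from $\mathbb E|\psi|=2a$.

Let $i$ range over outcomes with $\psi_i\ge0$, and $j$ over those with $\psi_j<0$. Write $p_i,p_j$ for their probabilities. Set
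$$Z=\frac{\psi_iX_j-\psi_jX_i}{\psi_i-\psi_j}\quad\text{with probability}\quad\frac{p_ip_j(\psi_i-\psi_j)}a .$$
These probabilities sum to one, and $\mathbb EZ=\mathbb EX=0$. The same convex combination of $\psi_i$ and $\psi_j$ is zero. Moreover,
$$\mathbb E|Z|_W=a^{-1}\sum_{i,j}p_ip_j\,|\psi_iX_j-\psi_jX_i|_W .$$
Moving the sum over $j$ inside the seminorm bounds this below by $\sum_ip_i|X_i-\psi_iu|_W$. Moving the sum over $i$ inside bounds it below by $\sum_jp_j|X_j-\psi_ju|_W$. Add the two bounds. ∎

Fix a martingale in $K$ and a scale $\lambda$. The *budget* of a node, and the largest budget, are
$$R_W(v)=\mathbb E\big[\rho_W^\lambda(Q(v,\text{leaf}))\mid v\big],\qquad r=\max_vR_{\{0\}}(v).$$
By (2), $0\le R_W\le r$. Also $R_W$ vanishes on leaves. Define the compact convex set
$$G(W,b)=\Big\{\sum_vw_vm_v:\ w\text{ a probability vector on nodes},\ \sum_vw_vR_W(v)\ge b\Big\}\subseteq K .$$

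**Lemma B.6 (Steering).** *Suppose $r\ge12$, $b\ge r/2$ and $x\in G(W,b)$. Then $x$ lies in the convex hull of*
$$F=\{y\in G(W,b-3):\ |y-x|_W\ge\lambda/96\}.$$

*Proof.* **Step 1: spend three units.** Draw a node $v$ from a probability vector witnessing $x\in G(W,b)$. Run the martingale from $v$. Stop at the first node $Y$ with $\rho_W^\lambda(Q(v,Y))\ge2$, or at a leaf if there is no such node. Then $X=m_Y-x$ has mean zero. By (1), $\rho_W^\lambda(Q(v,Y))\le3$, and so
$$\mathbb ER_W(Y)\ge b-3\ge r/4 .$$
It follows that $Y$ is not a leaf with probability at least $1/4$. On that event the threshold was reached, and (2) gives $\operatorname{tr}(\Pi_{W+\mathbb Ru}Q(v,Y))\ge\lambda^2$ for every $u$. Apply Lemma B.4 to the stopped martingale $\Pi_{W+\mathbb Ru}(m-x)$ to obtain
$$\mathbb E|X|_{W+\mathbb Ru}\ge\lambda/12\qquad\text{for every fixed }u.\tag{5}$$

**Step 2: equalize the budget.** Apply Lemma B.5 to $X$ with $\psi=R_W(Y)-\mathbb ER_W(Y)$. Each value of $x+Z$ is a mixture of nodes whose average budget is exactly $\mathbb ER_W(Y)$. Hence $x+Z\in G(W,b-3)$ surely. Since $|X-\psi u|_W\ge|X|_{W+\mathbb Ru}$, inequality (5) yields
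$$\mathbb E|Z|_W\ge\lambda/24.\tag{6}$$

**Step 3: make every offspring fresh.** Put $\eta=\lambda/96$. The set $F$ is compact, and it is nonempty by (6). Suppose $x\notin\operatorname{conv}F$. Then some linear functional $\theta$ satisfies $\theta(y-x)<0$ on $F$. Consequently,
$$y\in G(W,b-3)\ \text{ and }\ \theta(y-x)\ge0\quad\Longrightarrow\quad|y-x|_W<\eta.\tag{7}$$

Apply Lemma B.5 again, to $Z$ with $\psi'=\theta(Z)$, obtaining $Z'$ and $u'$. By convexity $x+Z'\in G(W,b-3)$, and by construction $\theta(Z')=0$. So (7) gives $|Z'|_W<\eta$. It also gives $|Z|_W<\eta$ wherever $\psi'\ge0$. The two inequalities of Lemma B.5 now imply
$$\mathbb E|Z|_W\le\mathbb E|Z-\psi'u'|_W+\mathbb E|\psi'u'|_W<4\eta=\lambda/24,$$
which contradicts (6). ∎

**Lemma B.7 (Soft rank gives a proposer).** *If a martingale in $K$ has $\mathbb E\rho^\lambda(Q)\ge8n$ with $n\ge2$, then an $(n,\lambda/96)$-blind proposer exists.*

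*Proof.* Here $r\ge8n\ge12$. Take as seed the label of a node with budget $r$. After $k$ rounds, let $x_k$ be the incumbent and let $W_k$ be the span of all proposed differences, accepted or not. The affine hull of the seed and the candidates so far is $x_k+W_k$. We maintain
$$x_k\in G(W_k,r-4k).$$

For $k<n$ we have $r-4k\ge r/2$. Lemma B.6 writes $x_k$ as a finite convex combination of points $y\in G(W_k,r-4k-3)$ with $|y-x_k|_{W_k}\ge\lambda/96$. Draw the candidate with these weights. It is unbiased and fresh.

Both $x_k$ and the candidate lie in $G(W_k,r-4k-3)$. Since $W_{k+1}$ has one more dimension, (2) places this set inside $G(W_{k+1},r-4k-4)$. The invariant therefore holds under either verdict. ∎

### B.4 Proofs of Theorems 1 and 2

We may assume $\Delta>0$. Let $\gamma_n$ be the supremum of the $\delta$ for which an $(n,\delta)$-blind proposer exists. This sequence is nonincreasing. The histories in which every candidate is accepted form a lineage, so $\gamma_n\le\delta_n$. Proposing the endpoints of a diameter from its midpoint shows that $\gamma_1\ge\Delta/2$.

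We bound the integrand of Lemma B.3 for an arbitrary martingale. For $\lambda\le96\gamma_1$, put
$$k(\lambda)=\#\{n\le T:\lambda\le96\gamma_n\}\ge1 .$$
If $k(\lambda)=T$, the integrand is at most $k(\lambda)$. Otherwise $\lambda>96\gamma_{k(\lambda)+1}$, and Lemma B.7 gives $\mathbb E\rho^\lambda(Q)<8(k(\lambda)+1)\le16k(\lambda)$.

For $\lambda>96\gamma_1$, taking $U=0$ gives $\mathbb E\rho^\lambda(Q)\le\Delta^2/\lambda^2\le4\gamma_1^2/\lambda^2$. Integrating both ranges,
$$V_T\le16\cdot96\sum_{n\le T}\gamma_n+\frac{\gamma_1}{24}\le1537\sum_{n\le T}\gamma_n.\tag{8}$$
Together with $\gamma_n\le\delta_n$ and $\sum_{n\le T}1/n\le\ln(eT)$, this completes Theorem 1. It also proves Theorem 2(b): choose $n$ maximizing $n\gamma_n$, and $\delta$ slightly below $\gamma_n$.

For Theorem 2(c), an $(n,\delta)$-lineage is a martingale with $n\delta^2\le\mathbb E\operatorname{tr}Q\le\Delta^2$. Hence $\gamma_n\le\Delta/\sqrt n$. Put $m=\lfloor(\kappa/6400)^2T\rfloor$. The terms with $n\le m$ contribute at most $3200\Delta\sqrt m\le\kappa\Delta\sqrt T/2$ to the right side of (8). Thus $m<T$ and $\gamma_{m+1}\ge\kappa\Delta/(3200\sqrt T)$. Take $n=m+1$ and $\delta=\gamma_n/2$. ∎

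### B.5 The classes of Table 1

**Lemma B.8 (Ruling out lineages).** *If every martingale in $K$ has $\mathbb E\rho^\lambda(Q)\le\Lambda/\lambda$ for all $\lambda>0$, then $\delta_n\le e\Lambda/n$.*

*Proof.* On each path of an $(n,\delta)$-lineage, $s_1\cdots s_n$ equals the product of the Gram–Schmidt residuals of the increments. It is therefore at least $\delta^n$. By (3),
$$n\le\sum_{i\le n}\ln(es_i/\delta)\le\int_{\delta/e}^\infty\rho^\lambda(Q)\,\frac{d\lambda}\lambda .$$
Taking expectations gives $n\le e\Lambda/\delta$. ∎

**Identities and parities.** Suppose the predicates satisfy $|\sum_ia_i\varphi_i|^2\le\beta^2\sum_ia_i^2$ for all coefficients. This holds with $\beta^2=\mu_{\max}$ for indicators of instances, and with $\beta=1$ for parities. Modulo constants, each point of $K$ is $\sum_ia_i\varphi_i$ with $\sum_i|a_i|\le\sigma L$.

Given a martingale in $K$, choose such coefficients at the leaves and extend them upward by conditional expectation. Let $S_i$ be the quantity $S$ of Lemma B.4 for the $i$th coefficient. Taking $U=\operatorname{span}\{\varphi_i:\beta S_i\ge\lambda\}$ gives
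$$\rho^\lambda(Q)\le\sum_i\min\{1,\beta^2S_i^2/\lambda^2\}.$$
Integrating the tail bound of Lemma B.4 shows that the $i$th term has mean at most $6\beta\,\mathbb E|a_i|/\lambda$, with $a_i$ the leaf coefficient. Lemma B.8 gives $\delta_n\le6e\beta\sigma L/n$. Theorem 1 then yields the first two rows.

**Majorities.** Let $\xi$ be uniform on $\{\pm1\}^T$, and let $c_w=\frac12+\sigma\operatorname{sign}\langle w,\xi\rangle$ for $w\in\{\pm1\}^T$. Query the orthonormal coordinates $\xi_k$ and set $w_k=\operatorname{sign}g(\xi_k)$. By (4) and Khintchine's inequality, the inflation is
$$\sigma\sqrt{2/\pi}\;\mathbb E\Big|\sum_k\xi_k\Big|\ge\sigma\sqrt{T/\pi}.$$

**The tree class.** An instance consists of independent fair signs $\xi_u$, one for each sign string $u$ of length less than $T$. For $v\in\{\pm1\}^T$, consider the walk with steps $v_k\xi_{v_{<k}}$, stopped once its absolute value reaches $2\sqrt T$. Let $c_v$ be $\frac12$ plus the final position divided by $6\sqrt T$. Then $c_v\in[0,1]$, $J(c_v)=\frac12$, and
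$$c_v=\tfrac12+\sum_{k\le T}v_kh_{v_{<k}},\qquad h_u=\frac{\xi_u\,\mathbf 1\{\text{the walk along }u\text{ has not stopped}\}}{6\sqrt T}.$$

The indicator involves only signs at strict ancestors of $u$, so the $h_u$ are orthogonal. By Kolmogorov's inequality, the indicator has mean at least $3/4$. Thus $1/(7\sqrt T)\le|h_u|\le1/(6\sqrt T)$. The partial sums form a $(T,1/(7\sqrt T))$-lineage, and Lemma B.2 gives the last row. Since $\Delta\le1/3$, Theorem 2(c) gives the same order for the strict $(1{+}1)$ loop.

Now fix $m$ queries in advance and let $P$ project onto their span. The best inflation is $\mathbb E\max_vg(Pc_v)$. The weights $w_u=|Ph_u|^2/|h_u|^2$ sum to at most $m$. Call $u$ *heavy* if the subtree rooted at $u$ has total weight at least $1/T$. Each level has at most $Tm$ heavy nodes, and ancestors of heavy nodes are heavy.

Split the sum defining $c_v$ into its heavy prefix and the remainder. The prefix takes at most $3T^2m$ values, each of norm at most $1/6$. The remainder takes at most $2^T$ values. Its nodes lie in a single subtree of weight below $1/T$, so by Cauchy–Schwarz its projection has norm at most
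$$\frac1{6\sqrt T}\sum_u\sqrt{w_u}\le\frac1{6\sqrt T}.$$
The standard bound for Gaussian maxima gives
$$\mathbb E\max_vg(Pc_v)\le\tfrac16\sqrt{2\ln(3T^2m)}+\tfrac16\sqrt{2\ln2}.$$
Richness with parameters $(m,\sigma)$, $m$ even, yields inflation $\sigma\sqrt{m/\pi}$ from $m/2$ fixed queries. Even the convex hull of this class is therefore rich only when $\sigma\sqrt m\le C\sqrt{\ln(eTm)}$.

**Remark (the logarithm).** The box $\prod_{i\le T}[-1/i,1/i]$ has $V_T\asymp\ln(eT)$ and $\delta_n\ge1/n$ for $n\le T$. Letting $U$ be spanned by the coordinates $i\le1/\lambda$ gives $\mathbb E\rho^\lambda(Q)\le3/\lambda$, so $\delta_n\le3e/n$. The full logarithmic gap in Theorem 1 thus occurs.

The simplex on $2T$ orthonormal vectors also has $\delta_n\asymp1/n$ for $n\le T$. The upper bound is the one proved for parities. For the lower bound, give mass $1/n$ to each of $n$ pairs of vertices and resolve one pair per generation. Yet here $V_T\le\sqrt{2\ln(2T)}$. The orders of the widths therefore cannot determine $V_T$ up to a constant.

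### B.6 Proof of Theorem 3

Fix a deterministic strategy, viewed as a function of the normalized answers
$$a_k=S_N(q_k)+\tau z_k,\qquad S_N=\sqrt N(\widehat J_D-J).$$
Randomized strategies follow by averaging. Append the query $q_p=\widehat c$ with $p=T+1$, so that the normalized inflation is $\mathbb Ea_p$. We compare this with the same strategy run on $g$ in place of $S_N$, using Lindeberg's method.

**Transcripts.** For a real function $s$ on queries, let $\mathbb P_s$ be the law of the transcript when $a_k=s(q_k)+\tau z_k$. If $X$ is another such function with $|X|\le2$, then
$$\frac{d\mathbb P_{s+tX}}{d\mathbb P_s}=e^{tM-t^2A/2},\qquad M=\frac1\tau\sum_kz_kX(q_k),\qquad A=\frac1{\tau^2}\sum_kX(q_k)^2\le\frac{4p}{\tau^2}.$$
For a test function $|h|\le1$, put $f(t)=\mathbb E_{s+tX}h$. Then $f'(0)=\mathbb E_s[hM]$ is linear in $X$, and $f''(0)=\mathbb E_s[h(M^2-A)]$ is quadratic in $X$. For every $s$, the martingale sum $M$ is sub-Gaussian with variance proxy $4p/\tau^2$. Hence
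$$|f'''|\le\sup_s\mathbb E_s|M^3-3AM|\le C(\sqrt p/\tau)^3 .$$

Write $S_N=N^{-1/2}\sum_{i\le N}X_i$ with $X_i(q)=q(\xi_i)-J(q)$. The process $S_{2N}$ has the same form with summands $(X_i+X_i')/\sqrt2$, where the $X_i'$ are independent copies. The two kinds of summand are bounded by $2$ and have equal means and covariances. Swapping them one at a time, Taylor's theorem bounds the total variation distance between the transcripts by $C(\sqrt p/\tau)^3N^{-1/2}$.

Sum this bound over pool sizes $N,2N,4N,\dots$. At each fixed transcript the queries are fixed, so the density converges to its Gaussian counterpart by the central limit theorem. Scheffé's lemma then shows that the finite-pool and Gaussian transcripts are within total variation
$$\eta=C(\sqrt p/\tau)^3N^{-1/2}.$$

**Second moments.** In the Gaussian model, conditioning on the exact values of the queries gives $\mathbb E\,g(\widehat c)^2\le p$.

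In the finite model, $|S_N(q)|\le\sqrt N$. Each answer therefore carries at most $\frac12\ln(1+N/\tau^2)$ nats about $D$, given the earlier answers. For fixed $c$, Hoeffding's lemma gives $\mathbb Ee^{S_N(c)^2}\le\sqrt2$. The Donsker–Varadhan inequality, used as in Russo & Zou (2016), now yields
$$\mathbb ES_N(\widehat c)^2\le\tfrac T2\ln(1+N/\tau^2)+\ln\sqrt2 .$$
So $\mathbb Ea_p^2\le Cp\ln(eN/\tau)$ in both models. Couple the transcripts to agree except with probability at most $\eta$. By Cauchy–Schwarz, the two inflations differ by at most $C\sqrt{\eta\,p\ln(eN/\tau)}\le\varepsilon_N$.

**Conclusion.** An attacker with exact answers can simulate the noise, so the Gaussian inflation is at most $V_T$. This proves the first claim.

The noisy $(1{+}1)$ loop uses at most $2T$ queries, which changes only the constant in $\varepsilon_N$. In the Gaussian model it accepts $d_k$ when $g(d_k)+\zeta_k>0$, where $\zeta_k$ is independent noise with $\mathbb E|\zeta_k|\le2\tau$. Its gain in that round is at least $g(d_k)_+-|\zeta_k|$. Unbiasedness and freshness hold after every history of verdicts. The proof of Lemma B.1, conditioning also on the earlier noise, therefore gives $\mathbb E\,g(d_k)_+\ge\delta/\sqrt{2\pi}$. Summing over the rounds proves the second claim. ∎
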